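# A short proof of the componentwise conditioning formula for a linear functional of a full rank least squares solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Baboulin and Gratton gave a formula for the condition number of $L^Tx$, where $x$ solves a real least squares problem of full column rank, the data undergo componentwise relative perturbations, and the result is measured in an arbitrary norm. We prove this formula by rearranging the perturbed normal equations and choosing signs. The argument needs no matrix differentiation rules, no duality theory for product norms, and nothing about Kronecker products beyond their definition. The known mixed and componentwise condition numbers follow as special cases.

**Keywords:** linear least squares, normal equations, condition number, componentwise perturbations.

**AMS Subject Classification:** 65F35.

## 1. Introduction.

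A condition number is the largest factor by which small errors in the data can be amplified in the solution. When the errors come from rounding, it is natural to compare each of them with the entry that it affects. The resulting condition number is called mixed or componentwise, according to whether the error in the solution is measured normwise or entry by entry [7].

For the full rank linear least squares problem (LLSP), componentwise error bounds are given in [1, 3], and exact mixed and componentwise condition numbers of the solution $x$ in [4]. Baboulin and Gratton [2, Theorem 3] obtained a single formula covering every linear functional $L^Tx$ and every norm on the solution space. Our aim is a simpler proof of that theorem in the same generality.

We know of two ways of deriving it, and both start from the derivative of $L^T(A^TA)^{-1}A^Tb$. In [2], the adjoint of this derivative is found by trace calculations. The dual of the componentwise norm is deduced from a theorem on product norms, and the two are combined through a theorem on the norm of an adjoint. This method is carried over to constrained and weighted problems in [5, 6].

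The second way, the shortest known to us, is that of Li and Wang [11, Theorem 3.1 and Corollary 3.5], who also treat indefinite problems and other norms on the data (see also [13]). They turn the derivative into a matrix by means of vec identities and the vec-permutation matrix, and then rescale the variables, with a convention for zero entries. To reach the formula of [2] from theirs, one still has to commute a Kronecker product and pass to the dual norm.

Here we start from an exact identity instead of a derivative. The normal equations express the change in $L^Tx$ as a sum with one term for each entry of the data. As the perturbation tends to zero, the coefficients of this sum tend to the columns of the matrices in the formula. Thus one identity proves differentiability and displays the Jacobian matrix in the required form, and only a choice of signs remains. Compared with [2], this removes the differentiation, the trace calculations and the theorem on product norms. Compared with [11], it removes the differentiation, the vec and commutation identities, and the rescaling.

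The ingredients are not new. The identity underlies the error bounds of [1, 3] (see also [8, Section 20.1]), and its first order version is classical in regression [9]. The exchange of two maxima and the vectors $v_{ij}$, $w_i$ below both occur in [2]. Our contribution is the observation that these suffice, provided that the two occurrences of each entry of $\Delta A$ in the identity are collected before absolute values are taken.

## 2. Measuring the conditioning of an LLSP solution.

**2.1. The least squares problem.** Let $A=(a_{ij})\in\mathbb R^{m\times n}$ have rank $n$, let $b\in\mathbb R^m$, and let $L\in\mathbb R^{n\times k}$ be fixed. The minimizer $x$ of $\|b-Ax\|_2$ is characterized by the normal equations $A^Tr=0$, where $r=b-Ax$. The function under study is $g(A,b)=L^Tx$. We put

$$C=L^T(A^TA)^{-1}=[c_1,\dots,c_n],\qquad W=CA^T=L^TA^\dagger=[w_1,\dots,w_m].$$

Absolute values and inequalities between arrays are taken entrywise, and $e_j$ denotes a canonical vector. We write $\operatorname{vec}(Y)$ for the vector of the stacked columns of $Y$, and $D_Y=\operatorname{diag}(\operatorname{vec}(Y))$. The Kronecker product $P\otimes Q$ is the block matrix $(p_{ij}Q)$.

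**2.2. Norms on the data and on the solution.** The size of a perturbation $(\Delta A,\Delta b)$ is the least $\omega\ge0$ such that $|\Delta A|\le\omega|A|$ and $|\Delta b|\le\omega|b|$, and is infinite if there is no such $\omega$. The unit ball is therefore the box

$$\mathcal B=\{(\Delta A,\Delta b):\ |\Delta A|\le|A|,\ |\Delta b|\le|b|\}.$$

The data may have zero entries, which are then left unperturbed.

The solution space $\mathbb R^k$ carries any norm $\|\cdot\|$, with dual norm $\|u\|_*=\max_{\|y\|=1}u^Ty$. As in [2, 12], the condition number is the operator norm of the Fréchet derivative of $g$:

$$K(L,A,b)=\max_{(\Delta A,\Delta b)\in\mathcal B}\|g'(A,b).(\Delta A,\Delta b)\|. \tag{1}$$

For a matrix $B$ with $k$ columns, we write $\|B\|_{*,1}=\max_{\|u\|_*=1}\|Bu\|_1$. The only result on norms that we use is the textbook fact [10, p. 287] that

$$\|y\|=\max_{\|u\|_*=1}u^Ty\qquad\text{for all } y\in\mathbb R^k. \tag{2}$$

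## 3. Deriving condition numbers from the normal equations.

**3.1. The general formula.** The statement to be proved is the following.

**Theorem 1** (Baboulin and Gratton [2, Theorem 3])**.** *Let $A$ have full column rank. For every $b$, every $L$ and every norm on $\mathbb R^k$,*

$$K(L,A,b)=\big\|[VD_A,\ WD_b]^T\big\|_{*,1},$$

*where*

$$V=\big(L^T(A^TA)^{-1}\big)\otimes r^T-x^T\otimes(L^TA^\dagger),\qquad W=L^TA^\dagger.$$

*Proof:* Let $\tilde x$ be a least squares solution for the data $(A+\Delta A,\,b+\Delta b)$. Its residual is

$$\tilde r=r+\Delta b-\Delta A\,\tilde x-A(\tilde x-x).$$

Multiply this by $W=CA^T$. We have $WA=L^T$, and the normal equations of the two problems read $A^Tr=0$ and $A^T\tilde r=-\Delta A^T\tilde r$. Hence

$$
\begin{aligned}
L^T(\tilde x-x)&=C\,\Delta A^T\tilde r-W\Delta A\,\tilde x+W\Delta b\\
&=\sum_{i,j}\Delta a_{ij}\,(\tilde r_ic_j-\tilde x_jw_i)+\sum_i\Delta b_i\,w_i.
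\end{aligned}\tag{3}
$$

As the perturbation tends to zero, $(\tilde x,\tilde r)\to(x,r)$, because matrix inversion is continuous at $A^TA$. Dropping the tildes on the right of (3) therefore causes an error $o(\max_{i,j}|\Delta a_{ij}|)$. The resulting expression is linear in $(\Delta A,\Delta b)$, so by definition it is $g'(A,b).(\Delta A,\Delta b)$.

Put $v_{ij}=r_ic_j-x_jw_i$. Inserting (2) in (1) and exchanging the maxima gives

$$
\begin{aligned}
K(L,A,b)&=\max_{\|u\|_*=1}\ \max_{(\Delta A,\Delta b)\in\mathcal B}\Big(\sum_{i,j}\Delta a_{ij}\,u^Tv_{ij}+\sum_i\Delta b_i\,u^Tw_i\Big)\\
&=\max_{\|u\|_*=1}\Big(\sum_{i,j}|a_{ij}\,u^Tv_{ij}|+\sum_i|b_i\,u^Tw_i|\Big),
\end{aligned}
$$

since each term is maximized separately by a choice $\Delta a_{ij}=\pm a_{ij}$ or $\Delta b_i=\pm b_i$.

This is the stated formula. Indeed, $V=[c_1r^T-x_1W,\dots,c_nr^T-x_nW]$ by the definition of $\otimes$, so the columns of $[VD_A,\,WD_b]$ are the vectors $a_{ij}v_{ij}$ and $b_iw_i$. ∎

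**Remark 1.** Identity (3) holds for perturbations of any size, even if $A+\Delta A$ loses rank. Suppose that $|\Delta A|\le\omega|A|$ and $|\Delta b|\le\omega|b|$, and put $\tilde V=C\otimes\tilde r^T-\tilde x^T\otimes W$. Multiplying (3) by $u^T$, bounding each term and using (2), we get

$$\|L^T(\tilde x-x)\|\le\omega\,\big\|[\tilde VD_A,\ WD_b]^T\big\|_{*,1},$$

with no higher order term. If instead we first split the coefficients in (3), using $|\tilde r_ic_j-\tilde x_jw_i|\le|\tilde r_i||c_j|+|\tilde x_j||w_i|$, we get

$$|L^T(\tilde x-x)|\le\omega\Big(|C||A|^T|\tilde r|+|W|\big(|A||\tilde x|+|b|\big)\Big).$$

For $L=I$ this is the classical form of componentwise bound (see [1, 3, 8]). To first order, the splitting is thus all that separates that bound from the exact sensitivity of each component.

**3.2. Formulas for particular norms on the solution space.** For completeness, we deduce the explicit expressions of [2, Section 3.5]. Let $M=[VD_A,\,WD_b]$ and let $s\in\mathbb R^k$ be its vector of absolute row sums, so that $s_l=\|M^Te_l\|_1$. The $j$th block of $V$ is $C(e_jr^T-x_jA^T)$, and so

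$$
\begin{aligned}
s&=|V|\operatorname{vec}(|A|)+|W||b|\\
&=\sum_{j=1}^n\big|L^T(A^TA)^{-1}(e_jr^T-x_jA^T)\big|\,|Ae_j|+|L^TA^\dagger||b|.
\end{aligned}\tag{4}
$$

*3.2.1. The infinity norm.* The dual norm is the 1-norm, and the subordinate 1-norm of $M^T$ is its largest absolute column sum. Theorem 1 gives

$$K_\infty(L,A,b)=\|s\|_\infty. \tag{5}$$

With the two expressions in (4), these are Equations (9) and (10) of [2]. For $L=I$ and $x\ne0$, division by $\|x\|_\infty$ gives the mixed condition number of [4].

*3.2.2. The Euclidean norm.* Here $K_2(L,A,b)=\max_{\|u\|_2=1}\|M^Tu\|_1$. Since $\|M^Tu\|_1\le\sum_l|u_l|s_l\le\|u\|_2\|s\|_2$, we have

$$K_2(L,A,b)\le\|s\|_2\le\sqrt k\,K_\infty(L,A,b), \tag{6}$$

which contains the bound (12) of [2].

*3.2.3. A componentwise norm.* As in [2], let $D$ be the diagonal matrix whose $l$th diagonal entry is $(L^Tx)_l$ if this number is nonzero, and $1$ otherwise. The norm $\|D^{-1}y\|_\infty$ measures relative errors in the nonzero components of $L^Tx$ and absolute errors in the others. Using it amounts to applying (5) with the fixed matrix $LD^{-1}$ in place of $L$, which replaces $s$ by $|D^{-1}|s$. Hence

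$$K_c(L,A,b)=\big\||D^{-1}|\,s\big\|_\infty, \tag{7}$$

which is Equation (13) of [2].

**Remark 2.** If $r=0$, then $v_{ij}=-x_jw_i$, and (4) becomes $s=|L^TA^\dagger|\,(|A||x|+|b|)$. When $m=n$ we have $r=0$ and $A^\dagger=A^{-1}$, so (5) and (7) give the formulas (11) and (14) of [2] for linear systems.

## 4. Conclusion.

For a least squares problem of full column rank, the formula of Baboulin and Gratton follows from one exact identity, the continuity of the solution and a choice of signs. The proof applies to every norm on the solution space, and zero entries in the data need no separate treatment. The same identity gives a bound for finite perturbations in terms of the perturbed solution and residual.

## References

[1] M. Arioli, I. S. Duff, and P. P. M. de Rijk. On the augmented system approach to sparse least-squares problems. *Numerische Mathematik*, 55:667–684, 1989.

[2] M. Baboulin and S. Gratton. Using dual techniques to derive componentwise and mixed condition numbers for a linear functional of a linear least squares solution. Preprint 08–43, Departamento de Matemática, Universidade de Coimbra, 2008. Journal version: *BIT Numerical Mathematics*, 49(1):3–19, 2009. Theorem and equation numbers refer to the preprint.

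[3] Å. Björck. Component-wise perturbation analysis and error bounds for linear least squares solutions. *BIT*, 31:238–244, 1991.

[4] F. Cucker, H. Diao, and Y. Wei. On mixed and componentwise condition numbers for Moore–Penrose inverse and linear least squares problems. *Mathematics of Computation*, 76(258):947–963, 2007.

[5] H.-A. Diao. Mixed and componentwise condition numbers for a linear function of the solution of the linear least squares problem with equality constrains. arXiv:1612.03645, 2016.

[6] H.-A. Diao, L. Liang, and S. Qiao. A condition analysis of the weighted linear least squares problem using dual norms. *Linear and Multilinear Algebra*, 66(6):1085–1103, 2018.

[7] I. Gohberg and I. Koltracht. Mixed, componentwise, and structured condition numbers. *SIAM J. Matrix Anal. Appl.*, 14(3):688–704, 1993.

[8] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

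[9] S. D. Hodges and P. G. Moore. Data uncertainties and least squares regression. *Applied Statistics*, 21:185–195, 1972.

[10] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.

[11] H. Li and S. Wang. On the partial condition numbers for the indefinite least squares problem. arXiv:1605.05164, 2016.

[12] J. R. Rice. A theory of condition. *SIAM J. Numer. Anal.*, 3:287–310, 1966.

[13] S. Wang, H. Li, and H. Yang. On the condition number theory of the equality constrained indefinite least squares problem. arXiv:1611.05949, 2016.
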